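# Scale Is Free, Spread Is Not: Approximating Bound-Minimizing Imperfect-Recall Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kroer and Sandholm bounded the loss of an imperfect-recall abstraction and cast the minimization of their bound at one level of a game as a clustering problem. They gave an approximation algorithm when payoffs are not rescaled and players alone determine which information set is reached. We ask which features of a game actually prevent their bound from being approximately minimized.

Rescaling does not, although it breaks the triangle inequality. Neither does letting nature choose the information set: we give what is, to our knowledge, the first constant-factor approximation for the resulting sum-of-eccentricities objective with at most $k$ clusters. We identify two real obstacles and determine the price of each up to a constant factor. First, when merged information sets have different nature probabilities, the best polynomial-time ratio is $\Theta(\kappa)$ unless P = NP, where $\kappa$ is a scale-free measure of payoff spread. Second, when players and nature alternate above the level, the best ratio with $(1+\varepsilon)k$ clusters and bounded spread is $\Theta(1/\varepsilon)$, unless vertex cover can be approximated within a constant below $2$.

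## 1 Introduction

Large extensive-form games are commonly solved by merging information sets until the game fits in memory. Lanctot et al. [1] proved regret bounds for a class of such imperfect-recall abstractions. Kroer and Sandholm [2] extended this class to *chance-relaxed skew well-formed* (CRSWF) games, in which merged information sets may differ in payoffs, in payoff scale, and in nature probabilities. Their bound suggests an optimization problem: given room for $k$ information sets at some level, find the merges that make the bound smallest.

They showed that this problem is NP-hard. For unscaled payoffs and an objective that takes the largest error, they obtained a $2$-approximation from the algorithm of Gonzalez [3]. They also described three complications:

- Scaling makes the merge costs non-metric.
- When nature selects the information set, each set pays its largest distance within its cluster, and these payments are summed. They found no earlier study of this objective.
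- In general, the objective is a tree of maxima and weighted sums.

Later work gave more general bounds [4], refinement procedures with bounded loss [5], and practical clustering methods [6]. We know of no approximation guarantee for any of the three complications.

The nearest clustering result is the constant-factor approximation of Aggarwal et al. [7] for *cellular clustering*, which charges each cluster its size times its radius. That problem has opening costs and lower bounds on sizes in place of a limit of $k$ clusters. Such a limit is a known difficulty for size-weighted objectives. For min-sum clustering, constant factors were obtained using extra clusters [8], while the best ratio without them reported in [10] is $O(\log n)$ [9]. The frameworks for symmetric norms [11] and cluster-aware norms [12] do not contain the sum of eccentricities.

We handle all three complications. Let $\rho=2$ if the merges involve no nature error, and $\rho=16\kappa$ otherwise. The *spread* $\kappa$, defined in Section 2, is unaffected by rescaling any information set, and it is at most $4$ in two-player constant-sum games.

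| Objective | Clusters | Ratio achieved | Lower bound |
|---|---|---|---|
| weighted sum (nature) | $k$ | $37\rho$ | $\kappa/12$ |
| maximum (players) | $k$ | $2\rho$ | $\kappa/12$ |
| any tree | $(1+\varepsilon)k$ | $4(1+1/\varepsilon)\rho$ | $1/(8\varepsilon)$, even without nature error |

The lower bound in $\kappa$ also holds without scaling. As a consequence, the metric property asserted in [2, Proposition 2] needs an additional hypothesis when nature error is present.

The first row is our main algorithmic result. It uses the Lagrangian method of Jain and Vazirani [13], which produces one partition with too few clusters and one with too many. The new step combines the two. We modify them so that their intersection graph is a forest, and then find many disjoint exchanges in that forest, each of which saves a cluster.

## 2 Single-level abstraction concepts

### 2.1 Merge costs

Let $\mathcal M$ be a set of $n$ information sets of Player $i$ at one level of a perfect-recall game with non-negative payoffs. As in [2], we assume that every partition of $\mathcal M$ gives a CRSWF abstraction.

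As in the experiments of [2], the correspondence between nodes is fixed in advance. Thus all $I\in\mathcal M$ have the same node names $s$, and the subtree below $s$ has the same shape and leaf set $Z_s$ for all $I$. The information sets differ in three pieces of rational data:

- $q_I(s)=\pi_0(s)/\pi_0(I)$, where $\pi_0$ is nature's contribution to the reach probability;
- $b_I(z)$, the product of nature's probabilities from $s$ to a leaf $z\in Z_s$;
- $u_I(z)$, the vector of all players' payoffs at $z$.

Put $\pi_I(z)=q_I(s)b_I(z)$ for $z\in Z_s$. There is *no nature error* if $q_I$ and $b_I$ do not depend on $I$.

A *plan* $a$ chooses one action at each player node, and $Z_s^a\subseteq Z_s$ is the set of leaves consistent with it. We read the maxima over action sequences in [2] as maxima over plans. Note that $\sum_{z\in Z_s^a}b_I(z)=1$. Write $|\cdot|$ for the maximum norm. For a scalar- or vector-valued function $x$ on the leaves, define

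$$\|x\|_s=\max_a\sum_{z\in Z_s^a}|x(z)|,\qquad \|x\|=\sum_s\|x\|_s .$$

For $I,J\in\mathcal M$ and a scaling factor $\delta>0$, let

$$\tau_s=q_I(s)\|b_I-b_J\|_s,\qquad \Delta_s=|q_I(s)-q_J(s)|,$$

$$\bar u_\delta(s)=\max_{z\in Z_s}\big(|u_I(z)|+|u_I(z)-\delta u_J(z)|\big).$$

**Definition 1.** The *merge cost* at $I$ of sharing a cluster with $J$ is $c(I,J)=\inf_{\delta>0}(2R_\delta+H_\delta)$, where

$$R_\delta=\|\pi_I\,(u_I-\delta u_J)\|,\qquad H_\delta=\sum_s\bar u_\delta(s)(2\tau_s+\Delta_s).$$

The *error* $\mathrm{err}_I(\mathcal P)$ under a partition $\mathcal P$ is the largest $c(I,J)$ over $J$ in the cluster of $I$.

In the notation of [2],

$$2R_\delta+H_\delta=2\sum_s q_I(s)\big(\epsilon^R_{I,J}(s)+\epsilon^0_{I,J}(s)\big)+\epsilon^D_{I,J}.$$

This is the contribution of $I$ to the equilibrium bound of [2, Theorem 2], per unit of $\pi_0(I)$, once the opponents' reach probabilities are bounded by $1$. Our results concern the value of this bound, rather than the true loss of an abstraction.

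### 2.2 Objectives, scale and spread

An *objective tree* $F$ is a formula with one leaf for each $I\in\mathcal M$. Each inner node takes either a maximum or a positively weighted sum. The *bound* of $\mathcal P$ is $F(\mathrm{err}(\mathcal P))$, and $\mathrm{OPT}_k$ is the least bound of a partition with at most $k$ clusters. A tree with one inner node is a *max objective* or a *sum objective*.

**Definition 2.** The *scale* of $I$ is $m_I=\|\pi_Iu_I\|$, which we assume is positive. Consider the normalized peak payoffs $\max_{z\in Z_s}|u_I(z)|/m_I$ over all $I$ and $s$. Let $\mu$ be the smallest of them. The *spread* $\kappa$ is the largest divided by $\mu$.

Suppose there are two players whose payoffs below $I$ sum to a constant $C_I$. Then $m_I$ and every $|u_I(z)|$ lie in $[C_I/2,C_I]$, so $\kappa\le4$.

## 3 Scaled merge costs are close to a weighted metric

We first separate the scale of an information set from its shape. Throughout, a metric may assign distance zero to distinct points.

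**Proposition 1.** *Let $\rho=2$ if there is no nature error. Otherwise assume $\mu>0$ and let $\rho=16\kappa$. One can compute in polynomial time a metric $d$ on $\mathcal M$ such that*

$$m_I\,d(I,J)\le c(I,J)\le\rho\,m_I\,d(I,J)\qquad\text{for all }I,J.$$

*Proof.* Multiplying $u_I$ by a positive constant multiplies $c(I,J)$ and $m_I$ by that constant, and leaves $c(J,I)$ unchanged. We may therefore assume that all scales are $1$. Then $v_I=\pi_Iu_I$ is a unit vector, so $|1-\delta|\le\|v_I-\delta v_J\|$. This gives the standard inequality

$$\|v_I-v_J\|\le\|v_I-\delta v_J\|+|1-\delta|\le2\|v_I-\delta v_J\|.\tag{1}$$

Without nature error, $c(I,J)=2\inf_\delta\|v_I-\delta v_J\|$. By (1), we can take $d(I,J)=\|v_I-v_J\|$.

In general, put $\beta_s=\|\pi_I-\pi_J\|_s$ and $\beta=\|\pi_I-\pi_J\|$, and take

$$d(I,J)=\max\{\tfrac12\|v_I-v_J\|,\ \mu\beta\}.$$

The identity $\pi_I-\pi_J=q_I(b_I-b_J)+(q_I-q_J)b_J$ gives $\beta_s\le\tau_s+\Delta_s$ and $\tau_s\le\beta_s+\Delta_s$. Summing $\pi_I-\pi_J$ over any $Z_s^a$ gives $\Delta_s\le\beta_s$. Hence

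$$\beta_s\le2\tau_s+\Delta_s\le5\beta_s.\tag{2}$$

For the lower bound, fix $\delta$. Since $\bar u_\delta(s)\ge\mu$, inequality (2) gives $H_\delta\ge\mu\beta$. Since $\delta|u_J(z)|\le\bar u_\delta(s)$ on $Z_s$, it also gives

$$\|v_I-\delta v_J\|\le R_\delta+\|(\pi_I-\pi_J)\,\delta u_J\|\le R_\delta+H_\delta .$$

With (1), these show that $d(I,J)\le R_\delta+H_\delta$. Thus $d(I,J)\le c(I,J)$.

For the upper bound, take $\delta=1$. All payoffs lie in $[0,\kappa\mu]$, so $\bar u_1(s)\le2\kappa\mu$ and $H_1\le10\kappa\mu\beta$. Also $R_1\le\|v_I-v_J\|+\kappa\mu\beta$. Therefore

$$c(I,J)\le2\|v_I-v_J\|+12\kappa\mu\beta\le16\kappa\,d(I,J).\qquad\square$$

From now on we treat information sets as points $p,q$ of this metric space. The *eccentricity* $\mathrm{ecc}_p(\mathcal P)$ is the largest distance from $p$ to a point of its cluster. Since $F$ is monotone and positively homogeneous, an $\alpha$-approximation for

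$$F\big((m_p\,\mathrm{ecc}_p(\mathcal P))_{p\in\mathcal M}\big)\tag{3}$$

is an $\alpha\rho$-approximation for the bound.

## 4 The sum of eccentricities has a constant-factor approximation

In this section $(\mathcal M,d)$ is any finite metric space with positive weights $w_p$. Define

$$E(\mathcal P)=\sum_pw_p\,\mathrm{ecc}_p(\mathcal P),\qquad D(\mathcal P)=\sum_{C\in\mathcal P}w(C)\operatorname{diam}(C).$$

Clearly $E\le D$. Let $E^*$ be the least value of $E$ with at most $k$ clusters.

A *ball* $B$ is specified by a center in $\mathcal M$ and a radius $r_B$ equal to the distance from the center to some point. There are at most $n^2$ balls. Every cluster lies in a ball whose radius is the least eccentricity in that cluster.

We begin by replacing the limit $k$ with a price $\lambda$ per cluster. The proof combines the dual ascent of [13] with largest-first pruning, as used in [14] and [7].

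**Proposition 2.** *For every rational $\lambda\ge0$, one can compute in polynomial time a partition $\mathcal P$ with*

$$D(\mathcal P)\le6E^*+6\lambda(k-|\mathcal P|).$$

*Proof.* For $\lambda=0$, take singletons. For $\lambda>0$, raise variables $\theta_p$ from $0$ at a common rate, maintaining

$$\sum_{p\in B}w_p\max\{\theta_p-r_B,0\}\le\lambda\qquad\text{for every ball }B.\tag{4}$$

When (4) becomes tight for a ball, freeze all its points that are still rising. Each point $p$ is eventually frozen by some tight ball $W(p)$, and then $\theta_q\le\theta_p$ for all $q\in W(p)$. Applying (4) to the balls containing the optimal clusters gives

$$\sum_pw_p\theta_p\le E^*+\lambda k.\tag{5}$$

The *core* of a tight ball $B$ is $\{p\in B:\theta_p>r_B\}$. Scan the tight balls in non-increasing order of radius, and select a ball if its core is disjoint from all cores selected so far. Start a cluster $C_B$ with the core of each selected ball $B$.

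Let $p$ be a remaining point. Some selected $B$ with $r_B\ge r_{W(p)}$ shares a core point $q$ with $W(p)$, where possibly $B=W(p)$. Add $p$ to $C_B$. Then $\theta_p\ge\theta_q>r_B$, and $p$ is within $2r_{W(p)}+r_B\le3r_B$ of the center of $B$.

Thus $\operatorname{diam}(C_B)\le6r_B$. Because $B$ is tight, also $\sum_{p\in C_B}w_p\theta_p\ge\lambda+w(C_B)r_B$. Summing over the selected balls and using (5) completes the proof. $\square$

Varying $\lambda$ will give a coarse partition $\mathcal A$ and a fine partition $\mathcal B$. Merging clusters of $\mathcal B$ need not lead to a good solution. For example, place points at $0,\eta,1,1+\eta$ on a line, with weights $1,\eta,\eta,1$. Both $\{0,\eta\},\{1,1+\eta\}$ and $\{0\},\{\eta,1\},\{1+\eta\}$ cost $O(\eta)$, but any merge in the latter costs at least $1$. We must be able to break clusters apart, and the next proposition controls how they break.

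The *intersection graph* of two partitions is the bipartite graph that joins two clusters when they share a point.

**Proposition 3.** *Given partitions $\mathcal A,\mathcal B$, one can compute in polynomial time partitions $\mathcal A',\mathcal B'$ with the same respective numbers of clusters, some possibly empty, such that $D(\mathcal A')\le3D(\mathcal A)$, $D(\mathcal B')\le3D(\mathcal B)$, and their intersection graph is a forest.*

*Proof.* Order the disjoint union of $\mathcal A$ and $\mathcal B$ by non-decreasing diameter, breaking ties arbitrarily. Call this order $\prec$. For a cluster $X$, let $f(X)$ be the first cluster after $X$ that meets $X$, if there is one. It belongs to the other partition.

Each point $p$ lies in two clusters $X_p\prec Y_p$. Leave $p$ in $X_p$, and move it from $Y_p$ to $f(X_p)\preceq Y_p$. Make all these moves simultaneously.

Every edge of the new intersection graph has the form $\{X,f(X)\}$. Since $X\prec f(X)$, these edges form a forest.

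Each point moved into $Y$ lies in an original cluster $X\prec Y$ that meets the original $Y$. So the new diameter of $Y$ is at most three times its original diameter. No point moves to a cluster of larger original diameter, and the cost bounds follow. $\square$

Call a set $\mathcal Y$ of vertices on the $\mathcal B$ side *deficient* if its neighborhood satisfies $|N(\mathcal Y)|<|\mathcal Y|$. Regrouping the points of a deficient set according to the other partition saves at least one cluster.

**Proposition 4.** *A forest with bipartition $(\mathcal A,\mathcal B)$ and $g=|\mathcal B|-|\mathcal A|$ has at least $g/2$ pairwise disjoint deficient sets. They can be found in polynomial time.*

*Proof.* We use induction on the number of vertices. The claim is trivial if $g\le0$. Otherwise, apply the first available case.

1. *A $\mathcal B$-vertex is isolated.* It forms a deficient set. Delete it, which lowers $g$ by $1$.
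2. *An $\mathcal A$-vertex has degree at most $1$.* Delete it and its neighbor, if any. This does not lower $g$ or change the neighborhood of a remaining $\mathcal B$-vertex.
3. *An $\mathcal A$-vertex has degree $2$.* Contract it and its two neighbors into one $\mathcal B$-vertex. The result is a forest with the same $g$. When the contraction is undone, a set containing the new vertex gains one member and one neighbor. Other sets are unaffected. So deficiency and disjointness are preserved.
4. *Otherwise,* root a component and take a deepest $\mathcal A$-vertex in it. This vertex has degree at least $3$, so it has two children, and both are leaves. They form a deficient set. Delete them, which lowers $g$ by $2$. $\square$

With these tools we can prove the main result.

**Theorem 1.** *A partition $\mathcal P$ with at most $k$ clusters and $E(\mathcal P)\le D(\mathcal P)\le37E^*$ can be computed in deterministic polynomial time.*

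*Proof.* If there are at most $k$ classes of points at distance zero, return those classes. Otherwise $L\le E^*\le U$, where $L$ is the least weight times the least positive distance, and $U=w(\mathcal M)\operatorname{diam}(\mathcal M)$.

Proposition 2 returns more than $k$ clusters at $\lambda=0$. At $\lambda=2U$, its inequality forces at most $k$ clusters. Bisection therefore gives prices $\lambda_{\mathcal B}<\lambda_{\mathcal A}\le\lambda_{\mathcal B}+L/(36n)$ whose partitions satisfy $|\mathcal A|\le k<|\mathcal B|$.

Put $g=|\mathcal B|-|\mathcal A|$, $j=|\mathcal B|-k$ and $\alpha=j/g$. Then $\alpha(k-|\mathcal A|)=(1-\alpha)j\le n$, so Proposition 2 yields

$$\bar D:=\alpha D(\mathcal A)+(1-\alpha)D(\mathcal B)\le6E^*+6n(\lambda_{\mathcal A}-\lambda_{\mathcal B})\le6E^*+L/6 .$$

It suffices to find a partition with at most $k$ clusters and cost at most $6\bar D$. If $\alpha\ge1/2$, return $\mathcal A$.

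Suppose $\alpha<1/2$. Apply Proposition 3, and then apply Proposition 4 to the intersection graph of $\mathcal A'$ and $\mathcal B'$. This gives at least $g/2>j$ disjoint deficient sets.

Charge each point its weight times the diameter of its $\mathcal A'$-cluster. Charge each deficient set for all points in its clusters. The sets are disjoint, so their charges total at most $D(\mathcal A')$. Let $\mathcal Y$ be the union of the $j$ cheapest sets. Its charge is at most $2\alpha D(\mathcal A')$, and $|N(\mathcal Y)|\le|\mathcal Y|-j$.

Keep the clusters of $\mathcal B'$ outside $\mathcal Y$, and group the remaining points by their $\mathcal A'$-cluster. The number of clusters is at most $|\mathcal B|-|\mathcal Y|+|N(\mathcal Y)|\le k$. The cost is at most

$$D(\mathcal B')+2\alpha D(\mathcal A')\le3D(\mathcal B)+6\alpha D(\mathcal A)\le6\bar D.\qquad\square$$

## 5 Algorithms and matching lower bounds

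We now return to abstraction. Part (b) below adapts the greedy method for weighted $k$-center [15], and part (c) adapts the filtering of Lin and Vitter [16].

**Theorem 2.** *With $\rho$ as in Proposition 1, the following can be computed in polynomial time.*

*(a) For a sum objective, a partition with at most $k$ clusters and bound at most $37\rho\,\mathrm{OPT}_k$.*

*(b) For the max objective, a partition with at most $k$ clusters and bound at most $2\rho\,\mathrm{OPT}_k$.*

*(c) For any objective tree and any $\varepsilon>0$, a partition with at most $(1+\varepsilon)k$ clusters and bound at most $4(1+1/\varepsilon)\rho\,\mathrm{OPT}_k$.*

*Proof.* It suffices to approximate (3). Part (a) is Theorem 1, with each weight multiplied by $m_p$.

The other parts use a common procedure. Given thresholds $h_p\ge0$, repeatedly make the remaining point $p$ of least threshold a *leader*, and remove all remaining points within $h_p$ of it as one cluster. Then $\mathrm{ecc}_q\le2h_q$ for every $q$. Moreover, each leader $p$ is at distance greater than $h_p$ from all later leaders.

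For (b), the optimal value $\nu$ of (3) is one of the numbers $m_pd(p,q)$, so we can try them all. With $h_p=\nu/m_p$, no two leaders share an optimal cluster. Hence there are at most $k$ leaders, and the value is at most $2\nu$.

For (c), use non-negative variables $y_B$ for balls $B$ and $x_{pB}$ for $p\in B$. Put $\ell_p=\sum_{B\ni p}r_Bx_{pB}$. Minimize $F((m_p\ell_p)_p)$ subject to

$$\sum_{B\ni p}x_{pB}=1,\qquad x_{pB}\le y_B,\qquad\sum_By_B\le k .$$

With one extra variable per node of $F$, this is a linear program. Every partition with at most $k$ clusters gives a feasible solution with $\ell_p\le\mathrm{ecc}_p$. So the program's value is at most the optimum of (3).

Run the procedure with $h_p=2(1+1/\varepsilon)\ell_p$, which gives the claimed ratio. By Markov's inequality, the balls that contain $p$ and have radius at most $h_p/2$ carry $y$-mass at least $1/(1+\varepsilon)$. If $p$ is a leader, none of these balls contains a later leader. These families of balls are therefore disjoint for distinct leaders, and there are at most $(1+\varepsilon)k$ leaders. $\square$

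In particular, the non-metric example of [2] has no nature error, so it belongs to a class with constant approximation ratios. With nature error, the linear dependence on spread is necessary, even if many extra clusters are allowed.

**Theorem 3.** *Fix a rational $\kappa\ge12$ and $0<\gamma<1$. Unless P = NP, no polynomial-time algorithm returns at most $n^{1-\gamma}k$ clusters and bound at most $(\kappa/12)\mathrm{OPT}_k$ on all instances of spread at most $\kappa$. This holds for the max objective and for the uniform sum objective, and it remains true if $\delta$ is fixed to $1$.*

The proof, in Appendix A, includes three information sets whose unscaled merge costs violate the triangle inequality by an arbitrarily large factor. The argument for [2, Proposition 2] checks that inequality for individual leaf and node errors. The aggregated costs, however, multiply these errors by factors $\bar u$ that depend on the pair being merged. Without nature error the issue disappears, and that proposition and its $2$-approximation hold.

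Our second lower bound shows that the trade-off in part (c) is optimal up to a constant factor.

**Theorem 4.** *Fix $0<\varepsilon\le1/8$. Suppose a polynomial-time algorithm returns at most $(1+\varepsilon)k$ clusters and bound at most $\mathrm{OPT}_k/(8\varepsilon)$ for all objective trees, on single-player games with spread $1$ and no nature error. Then vertex cover has a polynomial-time approximation with a constant ratio below $2$.*

The proof is in Appendix B. Such an approximation is ruled out under the Unique Games Conjecture [17], and a recent preprint [18] rules it out assuming only P ≠ NP. Independently of both, the appendix shows that ratio $\Omega(\varepsilon^{-1/2})$ is NP-hard. So general trees have no constant-factor approximation with $k$ clusters unless P = NP, although both one-node trees do.

## 6 Discussion

Differences in stakes between information sets only reweight the points of a clustering problem. Approximation becomes hard through rare, large payoffs combined with nature error, or through alternation between players and nature under a strict size limit.

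Some questions remain. We proved that the factors $\kappa$ and $1/\varepsilon$ are each necessary, but not that their product is. We did not optimize the constant $37$ or test the algorithms experimentally. Finally, our algorithms treat one level with a given node correspondence. Choosing the correspondences, and coordinating merges across levels, are separate problems.

## Appendix A: Proof of Theorem 3

Let $G$ be a graph on a set $V$ of $n$ vertices, and put $K=2\kappa/3$. Consider the following game.

1. A vertex $v$ is chosen, by Player 1 for the max objective or uniformly by nature for the sum objective.
2. Nature draws $s\in V$ with probability $q_v(s)=\frac1{2n}+\frac12\mathbf 1[s=v]$.
3. Player 1, who sees only $v$, takes a single available action at information set $I_v$.
4. Player 2, who sees only $s$, takes a single available action.
5. Nature declares a jackpot with probability $1/(2K)$.

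Both players receive $K$ if there is a jackpot and $s$ is adjacent to $v$. Otherwise both receive $1$.

Every partition of the sets $I_v$ is CRSWF, and Player 2's move forces nodes with the same $s$ to correspond. Peak payoffs are $1$ or $K$, and scales lie in $[1,3/2]$. So the spread is at most $3K/2=\kappa$.

For $v\ne v'$, all $\tau_s$ vanish. Also $\Delta_s=1/2$ for $s\in\{v,v'\}$, and $\Delta_s=0$ otherwise.

- If $v,v'$ are not adjacent, take $\delta=1$. Then $R_1\le1/2$ and $\bar u_1(v)=\bar u_1(v')=1$. Hence $c(I_v,I_{v'})\le2$.
- If they are adjacent, then $\bar u_\delta(v')\ge K$ for every $\delta$. Hence $c(I_v,I_{v'})\ge K/2$.

Both estimates hold in either direction, with or without scaling. A graph with three vertices and one edge thus violates the triangle inequality by a factor of at least $K/8$.

If $G$ is $k$-colorable, then $\mathrm{OPT}_k\le2$, so the supposed algorithm returns a partition with bound at most $K/4$. Under either objective, at most half the vertices then have a neighbor in their own cluster. The clusters properly color the other vertices. Remove those vertices and repeat with new colors.

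This colors $G$ with at most $(1+\log_2n)\,n^{1-\gamma}k$ colors. Try every $k$, abandoning a run if some round fails to remove half the vertices. For large $n$, we approximate the chromatic number within $n^{1-\gamma/2}$, which is NP-hard [19]. $\square$

## Appendix B: Proof of Theorem 4

Choose the integer $t\ge1$ with $2^{-t-3}<\varepsilon\le2^{-t-2}$. Choose $\gamma>0$ so small that

$$(1/2-\gamma)^t\ge\tfrac34\,2^{-t}\qquad\text{and}\qquad t\gamma<2^{-t-2}.$$

Let $G$ be a graph with at least one edge on a set $V$ of $N\ge8$ vertices. Suppose it has an independent set $Q$ of size $h=\lceil(1/2-\gamma)N\rceil$. We show how to find an independent set of size greater than $\gamma N$.

**The game.** In each of $t$ rounds, the player picks an edge and nature picks one of its endpoints uniformly. The player observes everything. Let $\mathcal M$ consist of the singleton information sets reached after round $t$. The *type* of such a set is the word $x\in V^t$ of chosen endpoints. There the player names a word $y\in V^t$, and receives $1$ if $y=x$ and $0$ otherwise.

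The game has polynomial size, spread $1$, and no nature error. The merge cost is $0$ between equal types, and $2\inf_\delta\max\{1,\delta\}=2$ between different types. The objective tree is the game tree above $\mathcal M$, with maxima at player nodes and averages at nature nodes. Set $k=N^t-h^t+1$.

**A good abstraction exists.** Put all types in $Q^t$ in one cluster, and give each other type its own cluster. Every edge has at most one endpoint in $Q$, so play reaches $Q^t$ with probability at most $2^{-t}$. Thus $\mathrm{OPT}_k\le2^{1-t}$. Since $1/(8\varepsilon)<2^t$, the algorithm returns a partition with bound less than $2$.

**Extracting an independent set.** Let $S$ be the set of words $x\in V^t$ such that no returned cluster consists solely of information sets of type $x$. Every information set with type in $S$ has error $2$. Moreover,

$$|S|\ge N^t-(1+\varepsilon)k\ge h^t-1-\varepsilon N^t\ge2^{-t-2}N^t>t\gamma N^t,$$

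where we used $1\le2^{-t-2}N^t$.

Call a word of length $t$ *winning* if it lies in $S$. Call a shorter word $x$ winning if $xu$ and $xv$ are both winning for some edge $uv$. If the empty word were winning, the player could force a type in $S$, and the bound would be $2$. So the empty word is not winning.

For each non-winning word $x$ of length less than $t$, the set $W_x=\{v:xv\text{ is winning}\}$ is independent. Suppose all these sets had size at most $\gamma N$. A uniformly random word of length $t$ would then have its first winning prefix at any given length with probability at most $\gamma$. This would give $|S|\le t\gamma N^t$, a contradiction. So some $W_x$ has more than $\gamma N$ vertices, and we can find it by enumeration.

**Vertex cover.** By the Nemhauser–Trotter reduction [20], it suffices to approximate vertex cover on graphs whose minimum cover has size at least $N/2$. Run the procedure above, and return the complement of the largest independent set found, or $V$ if none is found.

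If $Q$ exists, the cover has size at most $(1-\gamma)N$, which gives ratio at most $2-2\gamma$. Otherwise the minimum cover exceeds $(1/2+\gamma)N$, and every cover has ratio at most $2/(1+2\gamma)$. $\square$

**The NP-hardness variant.** The 2-to-2 games theorem [21] implies that, for every small $\gamma>0$, it is NP-hard to distinguish graphs with an independent set of density $1-1/\sqrt2-\gamma>1/4$ from graphs with none of density above $\gamma$.

For $\varepsilon\le1/16$, repeat the argument with $h=\lceil N/4\rceil$, $4^{-t-2}<\varepsilon\le4^{-t-1}$ and $t\gamma<4^{-t}/2$. For large $N$, we again get $|S|\ge4^{-t}N^t/2>t\gamma N^t$. Since $1/(4\sqrt\varepsilon)<2^t$, achieving ratio $1/(4\sqrt\varepsilon)$ with $(1+\varepsilon)k$ clusters is NP-hard.
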